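# Over-growth is necessary for a diverging synapse efficiency, and pruning is the best use of it

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the weak synapses of a Hebbian associative memory are pruned, the number of patterns stored per surviving synapse grows as $|\log c|$, where $c$ is the connecting rate. We ask whether the preceding over-growth is needed. We consider all learning rules in which a neuron sees each pattern once, may compute and rewire arbitrarily, and holds on average the memory of $r$ synapses for each synapse that it finally keeps. We prove that the best synapse efficiency for one-step retrieval is $(A+o(1))\log\min(r,1/c)$, with an explicit constant $A$. Hebbian over-growth followed by deletion of the weakest synapses attains it. Without over-growth the efficiency is bounded, however small $c$ is. For weak cues $A$ tends to $4/\pi$, the constant that Mimura, Kimoto and Okada obtained for Hebbian pruning. If the patterns are shown $R$ times, the best signal-to-noise ratio depends on $R$ and $r$, to leading order, only through the product $Rr$.

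## I. INTRODUCTION

This paper determines how many patterns an associative memory can store per synapse, as a function of how far it may over-grow while learning.

The developing cortex builds many more synapses than it retains [1]. Sompolinsky analyzed dilution and nonlinear synapses as forms of synaptic noise [2]. Chechik, Meilijson and Ruppin showed that deleting weak Hebbian synapses improves storage per synapse, and found the best function to apply to the Hebbian weight [3]. Mimura, Kimoto and Okada then calculated, by the self-consistent signal-to-noise analysis, that the synapse efficiency diverges as $(4/\pi)|\log c|$, whereas random deletion gives $2/\pi$ [4]. They left other learning rules for future work. Feng and Brunel studied pruning with discrete synapses and sparse coding [5].

These results show that over-growth can be useful. They do not show that it is needed. A neuron might keep its synapse number small at all times, and continually replace poor synapses by promising ones. Such structural plasticity has been proposed as a source of high capacity [6]. In machine learning it has been proposed as a substitute for dense training [7,8]. If it achieved the same divergence, synapse efficiency would not explain over-growth.

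Existing theory does not decide this question. Replica calculations of optimal dilution assume that all patterns are available at once [9,10]. Kumar, Luo and Sellke bound memorization by the information that the pruning mask carries about the data [11]. That information can be of order $c|\log c|$ per potential synapse even when there is no over-growth. The closest work on limited memory is by Brown, Bun and Smith [12]. They prove, up to logarithmic factors, that learning certain planted sparse models in one pass needs far more memory than the final model, and they suggest this as a reason for training before pruning. Dagan, Kur and Shamir give memory lower bounds for finding linear separators [13]. Neither work treats the storage of random patterns, and the effect we seek is itself only a logarithmic factor.

We settle the question for one-pass learning, including the constant. No rule has an efficiency above $(A+o(1))\log r$, where $r$ is the over-growth ratio. The rule of Refs. [3,4] attains this bound for every cue quality and every required output quality. We also determine the rate at which repeated presentation can replace over-growth, and the best over-growth ratio under a lifetime energy budget.

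The proof borrows several ideas. Information is additive over time scales, as in the coin problem of Braverman, Garg and Woodruff [14] and its multi-pass version [15]. A little side information decorrelates a posterior distribution [16]. Most projections of a decorrelated vector are Gaussian [17]. Large weights can be separated from regular ones [18], and selection bias can be bounded by mutual information [19]. The main new steps are a Gaussian description of the local field of an arbitrary rule (Lemma 3) and a sharp bound on the shifts of that field in terms of memory (Lemma 4).

## II. MODEL

There are $N$ neurons and $p=\lfloor\alpha N\rfloor$ independent patterns $\xi^\mu$, uniform on $\{\pm1\}^N$. The limit $N\to\infty$ is always taken first. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

### A. One-pass learning rules

Neuron $i$ has an internal state $M_i^\mu$ in a finite set. The initial state is independent of the patterns. When pattern $\mu$ is shown, the new state is an arbitrary function of $i$, $\mu$, the previous state $M_i^{\mu-1}$, the whole pattern $\xi^\mu$, and fresh random bits.

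At the end, the connections $J_{ij}$, $j\ne i$, are computed from $M_i^p$. They are integers of size at most $N^{O(1)}$, so a synapse has polynomially many strengths. They need not be symmetric.

The rule has *connecting rate* $c\in(0,1]$ and *over-growth ratio* $r>0$ if

$$
\frac1N\,\mathbb E\,\#\{(i,j):J_{ij}\neq0\}\le cN,\qquad
\frac1{Np}\sum_{i,\mu}H(M_i^\mu\mid M_i^0)\le r\,cN\log N. \tag{1}
$$

The unit $\log N$ is, up to a constant, the memory needed for the address and the state of one synapse. Thus any rewiring scheme that holds on average $r'cN$ such synapses per neuron has $r=O(r')$. Only the time average is constrained, so short bursts of much larger growth are allowed.

We also allow $r=\infty$, meaning that Eq. (1) holds with $r=N^{1/25}$. We write

$$
r_*=\min(r,1/c).
$$

### B. Synapse efficiency

A cue for pattern $\mu$ is $x_j=\eta_j\xi_j^\mu$, where the $\eta_j$ are independent signs of mean $m_0\in(0,1]$. The overlap after one synchronous update is

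$$
m=\frac1{Np}\sum_{i,\mu}\mathbb E\Big[\xi_i^\mu\,\mathrm{sgn}\Big(\sum_{j\neq i}J_{ij}x_j\Big)\Big],\qquad \mathrm{sgn}(0)=0. \tag{2}
$$

For $m_0=1$ this measures the fraction of stable bits in the stored patterns.

Fix a required overlap $m_1\in(0,1)$. Let $\alpha_c$ be the supremum of the loading rates at which some sequence of rules satisfying Eq. (1) has $\liminf m\ge m_1$. The *optimal synapse efficiency* is

$$
S_{\rm eff}(c,r)=\alpha_c/c .
$$

We define $s$ and $A$ by

$$
m_1=\mathrm{erf}\Big(\frac{m_0s}{\sqrt2}\Big),\qquad
A=\frac2{s^2}=\Big(\frac{m_0}{\mathrm{erf}^{-1}(m_1)}\Big)^2. \tag{3}
$$

### C. Systematic deletion

In this rule each neuron grows $\lfloor r'cN\rfloor$ inputs, chosen in advance, and accumulates

$$
T_{ij}=p^{-1/2}\sum_\mu\xi_i^\mu\xi_j^\mu
$$

on each of them. It then sets $J_{ij}\propto f(T_{ij})$. *Minimal value deletion* uses $f(z)=z\,\mathbf 1_{|z|>t}$, and the *clipped synapse* uses $f(z)=\mathrm{sgn}(z)\mathbf 1_{|z|>t}$ [3,4]. As in Ref. [4], we put $J=\int Dz\,zf(z)$ and $\tilde J^2=\int Dz\,f(z)^2$, where $Dz$ is the standard Gaussian measure.

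## III. RESULTS

### A. Arbitrary one-pass rules

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C=C(\epsilon,m_0,m_1)$ such that, for all $c\in(0,1]$ and $r\in(0,\infty]$,*

$$
S_{\rm eff}(c,r)\le(A+\epsilon)\log(1+r_*)+C. \tag{4}
$$

The constant $C$ does not depend on $c$. Hence a network that rewires at a synapse number comparable to its final one has bounded efficiency, however many potential synapses it can choose from. The case $r=\infty$ shows that even $N^{1/25}$ hidden variables per synapse cannot improve on $A|\log c|$.

The proof is in Appendices A–D. It follows an observer who predicts the final weights from the states of the neuron. The normalized local field of a pattern splits into three parts:

1. a symmetric part $z$, due to the weights that were predictable before the pattern arrived;
2. a shift $u$, due to the change in the prediction while the pattern was being learned;
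3. a remainder $V$, due to later decisions and to the noise in the cue.

Limited memory forces $V$ to be Gaussian. A shift $u$ costs $u^2/(2\,\mathrm{Var}\,V)$, and the total that can be spent is about $\log r_*$ per final synapse. Under these constraints the best choice is $z=0$ with the same shift for every pattern. This is what Hebbian pruning produces.

### B. Systematic deletion

**Theorem 2.** *As $r_*\to\infty$,*

$$
S_{\rm eff}(c,r)=(A+o(1))\log r_*, \tag{5}
$$

*uniformly in $c$ and $r$. Minimal value deletion and the clipped synapse both attain this value.*

*Proof.* The upper bound is Theorem 1. The lower bound is the signal-to-noise calculation of Refs. [3,4].

Take $r'=r_*/2$, and choose $t$ so that $\int_{|z|>t}Dz=1/(r'+1)$. Then $t^2=(2+o(1))\log r_*$. Each counter takes at most $p+1$ values at a given time, so Eq. (1) holds for large $N$.

For fixed $i$ and $\mu$, the terms $f(T_{ij})\eta_j\xi_i^\mu\xi_j^\mu$ are independent and identically distributed over $j$. By exchangeability of the patterns, their mean is $m_0(J+o(1))/\sqrt p$. Their variance tends to $\tilde J^2$, and their third absolute moment is bounded. The central limit theorem gives

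$$
m\to\mathrm{erf}\Big(\frac{m_0s'}{\sqrt2}\Big),\qquad
s'^2=\frac{r'c}{\alpha}\frac{J^2}{\tilde J^2}\ge\frac c\alpha\,\frac{r'}{r'+1}\,t^2. \tag{6}
$$

Here we used $J^2/\tilde J^2\ge t^2\int_{|z|>t}Dz$, which holds for both functions $f$. Thus $s'\ge s$ for all $\alpha/c$ up to $(2/s^2-o(1))\log r_*$. ∎

The rule does not depend on $m_0$ or $m_1$, so one rule is optimal for all of them.

If we require only that the cue is not degraded, then $m_1=m_0$ and $A=(m_0/\mathrm{erf}^{-1}m_0)^2$. This increases to $4/\pi$ as $m_0\downarrow0$. With full over-growth, Eq. (5) therefore reproduces the asymptote $(4/\pi)|\log c|$ of Ref. [4], now as an optimum over all one-pass rules. Keeping a fraction $\chi$ of the full efficiency $A|\log c|$ requires $r\ge c^{-\chi+o(1)}$.

### C. Repeated presentation

Suppose that the list of patterns is shown $R$ times in the same order. We now assume that $N^{-1}\sum_iH(M_i\mid M_i^0)\le rcN\log N$ at every time, with $4\le r<\infty$. The weights may be real.

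Performance is measured by the signal-to-noise ratio, as in Ref. [3]:

$$
\bar s=\frac1{Np}\sum_{i,\mu}\mathbb E\,\frac{\xi_i^\mu\sum_{j}J_{ij}\xi_j^\mu}{(\sum_jJ_{ij}^2)^{1/2}}. \tag{7}
$$

A neuron with no synapses contributes zero.

**Theorem 3.** *Fix $s>0$ and put $r_R=\min(Rr,1/c)$. As $r_R\to\infty$, the supremum of $\alpha/c$ over rules with $\liminf\bar s\ge s$ is $(2/s^2+o(1))\log r_R$.*

The proof is in Appendix E. A network that stores every pattern with normalized margin $s$ has $\bar s\ge s$. Its efficiency can therefore diverge only if the over-growth ratio or the number of presentations diverges. Table I summarizes the results.

**Table I.** Asymptotes of the synapse efficiency.

| Learning rule | Criterion | Efficiency |
|---|---|---|
| Any one-pass rule with bounded $r$ | overlap $m_1$ | $O(1)$, uniformly in $c$ |
| Best one-pass rule | overlap $m_1$ | $A\log\min(r,1/c)$ |
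| Minimal value deletion, clipped synapse | overlap $m_1$ | $A\log\min(r,1/c)$ |
| Best rule with $R$ presentations | signal-to-noise ratio $s$ | $(2/s^2)\log\min(Rr,1/c)$ |

## IV. MEMORY PERFORMANCE UNDER A LIFETIME ENERGY BUDGET

References [3,4] compare networks that have the same final number of synapses. Since over-growth cannot be avoided, its cost should be counted as well.

Let learning last one unit of time, and let the mature network be used for $L$ units. Charge $\log N$ of memory at the same rate as one synapse. A neuron then consumes $cN(r+L)$ in total. The number of patterns times the duration of their use, per unit of energy, is

$$
P=\frac{L}{L+r}\,S_{\rm eff}(c,r).
$$

**Corollary.** *As $L\to\infty$, the supremum of $P$ over $c$ and finite $r$ is $(A+o(1))\log L$. Systematic deletion with $r=L/\log L$ and $c\le1/r$ attains it. Every asymptotically optimal choice has $r=L^{1-o(1)}$ and $r=o(L)$.*

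*Proof.* Theorem 2 gives the lower bound. Since $\log(1+r)\le\log(1+L)+\log(1+r/L)$, Theorem 1 gives

$$
P\le(A+\epsilon)\Big[\frac{L}{L+r}\log(1+L)+1\Big]+C .
$$

This proves the upper bound and forces $r=o(L)$. The bound $P\le(A+\epsilon)\log(1+r)+C$ forces $r\ge L^{1-o(1)}$. ∎

## V. CONCLUSION

For one-pass learning, the divergence of synapse efficiency is caused by over-growth. Sparseness of the final network and freedom to rewire do not produce it. The efficiency is logarithmic in the over-growth ratio, and no rule improves on Hebbian learning followed by systematic deletion at leading order.

It is essential that each neuron uses only its own memory, since the pooled memory of all neurons could hold the patterns themselves. Our results concern unbiased patterns and one retrieval step. They do not prove the equilibrium equations of Ref. [4]. Biased patterns, and the exact constant for the overlap criterion with $R\ge2$, are not treated here.

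## APPENDIX A: BLOCKS AND SIDE INFORMATION

Below, $C$ denotes absolute constants unless its arguments are shown. Terms $o(1)$ may depend on all fixed parameters. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We repeatedly use the entropy inequality

$$
\mathbb E_\nu F\le \mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^F. \tag{A1}
$$

For a joint law and the product of its marginals, the KL term is the mutual information.

### 1. Reduction to one neuron

Choose $i$ uniformly and put $M^\mu=(i,M_i^\mu)$. Set $X_j^\mu=\xi_i^\mu\xi_j^\mu$ for $j\neq i$, and $X_i^\mu=\xi_i^\mu$. The vectors $X^\mu$ are independent, uniform, and independent of $M^0$. Together with $i$ they determine the patterns.

Put $W_j=J_{ij}$, $W_i=0$ and $k=cN$. Equations (1) and (2) become

$$
\mathbb E\,\#\mathrm{supp}\,W\le k,\qquad \sum_\mu H(M^\mu\mid M^0)\le prk\log N,\qquad m=\frac1p\sum_\mu\mathbb E\,\mathrm{sgn}\,h^\mu,
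$$

where $h^\mu=\sum_jW_j\eta_jX_j^\mu$.

### 2. Choice of a time scale

Put $\beta=1/25$ and fix an integer $D\ge3$. For a set $B$ of times, $X^B$ is the matrix with rows $X^\mu$, $\mu\in B$.

**Lemma 1.** *For large $N$ there are a multiple $n$ of $D$ in $[N^{1-4\beta},N^{1-3\beta}]$ and times $t_b=t_0+bn\le p$, for $0\le b\le Q=(1+o(1))p/n$, with the following property. The cores $B_b=(t_{b-1},\,t_b-n/D]$ satisfy*

$$
\frac1Q\sum_{b=1}^Q I_b\le75\,rk\log D,\qquad I_b=I(X^{B_b};M^{t_b}\mid M^{t_{b-1}}). \tag{A2}
$$

*Proof.* Let $\mathcal G_u$ consist of all patterns and states up to time $u$. By the Markov property,

$$
H_t(u):=H(M^t\mid M^u)=H(M^t\mid\mathcal G_u).
$$

Hence $H_t$ is nonincreasing, and for $u<u'\le t$,

$$
I(X^{(u,u']};M^t\mid M^u)\le H_t(u)-H_t(u'). \tag{A3}
$$

Put $n_l=\lceil N^{1-4\beta}\rceil D^l$. Let $\Lambda$ be the last $l$ with $n_l\le N^{1-3\beta}$, so that $\Lambda\ge\beta\log N/(2\log D)$.

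For $t\ge n_\Lambda$, apply Eq. (A3) with $u=t-n_l$ and $u'=t-n_{l-1}$. The sum over $1\le l\le\Lambda$ telescopes and is at most $H(M^t\mid M^0)$. Summing over $t$, we find a scale $n=n_l$ whose total is at most $50\,prk\log D$. Some residue class of $t$ modulo $n$ carries at most a fraction $1/n$ of this total. Take its elements in $[n_\Lambda,p]$ as $t_1,\dots,t_Q$. ∎

### 3. Side information

Put $\zeta=N^{-1/2+\beta}$. Repeatedly remove from $W$ its largest coordinate, as long as that coordinate exceeds $\zeta$ times the norm of the current vector. This gives

$$
W=W^{\rm head}+\gamma w,\qquad \max_j|w_j|\le\zeta ,
$$

with disjoint supports. Either $\gamma>0$ and $|w|=1$, or $\gamma=0$ and $w=0$.

Each removal multiplies the squared norm by at most $1-\zeta^2$, and the squared norm is an integer of size $N^{O(1)}$. So $O(\zeta^{-2}\log N)$ coordinates are removed. Consequently $Y=(W^{\rm head},\gamma^2)$ has entropy $O(N^{1-2\beta}\log^2N)=o(N)$.

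Let $Z=(Z_1,\dots,Z_d)$, where each $Z_l$ is $w$ plus an independent standard Gaussian vector. The number $d<\sqrt N$ is chosen below. Define

$$
\mathcal F_b=\sigma(Y,Z,M^{t_0},\dots,M^{t_b}),\qquad \bar w_b=\mathbb E[w\mid\mathcal F_b],\qquad\Gamma_b=\mathrm{Cov}(w\mid\mathcal F_b).
$$

Since $\bar w_b$ is a martingale in the unit ball, its increments $\Delta_b=\bar w_b-\bar w_{b-1}$ satisfy

$$
\sum_b\mathbb E|\Delta_b|^2\le1. \tag{A4}
$$

**Lemma 2.** *The number $d$ can be chosen so that the following hold.*

*(i) Given $\mathcal F_b$, the vector $w$ is independent of $X^{B_b}$. Also $I(X^{B_b};\mathcal F_b)=I_b$.*

*(ii) The quantities $I_b'=I(X^{B_b};\mathcal F_{b-1})$ satisfy $\sum_bI'_b=o(N)$.*

*(iii) $Q^{-1}\sum_b\mathbb E\|\Gamma_b\|\le2N^{-1/4}$.*

*Proof.* (i) Given $M^{t_b}$, the triple $(w,Y,Z)$ is independent of $\mathcal G_{t_b}$. This independence survives conditioning on a function of each side. It follows that the law of $X^{B_b}$ given $(\mathcal F_b,w)$ is its law given $M^{t_0},\dots,M^{t_b}$. By the Markov property, the latter depends only on the last two states. Finally, $X^{B_b}$ is independent of $M^{t_{b-1}}$.

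(ii) Since $X^{B_b}$ is independent of $\mathcal G_{t_{b-1}}$, we have $I'_b\le I(\mathcal G_{t_b};Y,Z\mid\mathcal G_{t_{b-1}})$. By the chain rule, the sum is at most $H(Y)+I(w;Z)\le H(Y)+d/2$.

(iii) Suppose the current conditional covariance is $\Gamma$, so that $\|\Gamma\|\le1$. The best affine estimator based on one more $Z_l$ lowers the mean squared error by

$$
\mathrm{tr}[\Gamma^2(1+\Gamma)^{-1}]\ge\|\Gamma\|^2/2 .
$$

The initial error is at most one. So for each $b$, the sum of $\mathbb E\|\Gamma_b\|^2$ over $0\le d<\lfloor\sqrt N\rfloor$ is at most 2. Average over $b$, choose the best $d$, and apply the Cauchy–Schwarz inequality. ∎

### 4. Decomposition of the local field

From now on $(b,\mu)$ is uniform among the pairs with $\mu\in B_b$. The bracket $\langle\cdot\rangle$ denotes expectation over this pair and all other randomness. Let $\circ$ denote the coordinatewise product, and put

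$$
\sigma_b^2=\mathrm{tr}\,\Gamma_b=|w|^2-|\bar w_b|^2,\qquad \omega_b^2=|w|^2-m_0^2|\bar w_b|^2\ge\sigma_b^2,\qquad\omega=\omega_{b-1}.
$$

Note that $|w|$ is determined by $Y$.

Let $h^{\rm head}=(W^{\rm head}\circ\eta)\cdot X^\mu$. For $\gamma>0$ define

$$
z=\frac{h^{\rm head}}\gamma+m_0\bar w_{b-1}\cdot X^\mu,\qquad u=\Delta_b\cdot X^\mu,\qquad V=(w\circ\eta-m_0\bar w_b)\cdot X^\mu .
$$

For $\gamma=0$ put $z=h^{\rm head}$ and $u=V=0$. In both cases

$$
\mathrm{sgn}\,h^\mu=\mathrm{sgn}(z+m_0u+V). \tag{A5}
$$

Given $(\mathcal F_b,X^\mu)$, the variables $z$ and $V$ are independent, because they use disjoint coordinates of $\eta$.

The rows of $X^{B_b}$ are independent, so $\sum_{\mu\in B_b}I(X^\mu;\mathcal F_{b-1})\le I_b'$. Lemma 2(ii) and Pinsker's inequality give the following principle.

**Replacement.** The average $\langle\cdot\rangle$ of a uniformly bounded function of $(\mathcal F_{b-1},\eta,X^\mu)$ changes by $o(1)$ if $X^\mu$ is replaced by an independent uniform vector. After this replacement, $z$ is symmetric given $\mathcal F_{b-1}$.

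## APPENDIX B: THE REMAINDER IS GAUSSIAN

We use concentration on the cube [20]. Let $x^j$ be $x$ with coordinate $j$ flipped. If a real function satisfies $\sum_j(F(x)-F(x^j))^2\le\ell^2$ for every $x$, then under the uniform measure

$$
\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\lambda^2\ell^2/4 .
$$

By Eq. (A1), every law $\nu$ on the cube then satisfies

$$
\mathbb E_\nu|F-\mathbb EF|\le\ell\sqrt{\mathrm{KL}(\nu\|\mathrm{unif})+\log2}. \tag{B1}
$$

**Lemma 3.** *The Lévy distance between the law of $V$ given $(\mathcal F_b,X^\mu)$ and $N(0,\omega^2)$ tends to zero in probability.*

*Proof.* Condition on $\mathcal F_b$ and put $U=w\circ\eta-m_0\bar w_b$. This vector has mean zero, $|U|\le2$ and $\max_j|U_j|\le2\zeta$. Its covariance is

$$
\Gamma=m_0^2\Gamma_b+(1-m_0^2)\,\mathrm{diag}\big(\mathbb E[w_j^2\mid\mathcal F_b]\big).
$$

Thus $\mathrm{tr}\,\Gamma\le1$, and Lemma 2(iii) gives $\langle\|\Gamma\|\rangle\le3N^{-1/4}$.

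Fix a real $a$ and let $\Phi(x)=\mathbb E[e^{iaU\cdot x}\mid\mathcal F_b]$. By Lemma 2(i), the conditional characteristic function of $V$ is $\Phi(X^\mu)$. Taylor's formula gives

$$
|\Phi(x)-\Phi(x^j)|\le2|a|\,\big|\mathbb E[U_je^{iaU\cdot x}\mid\mathcal F_b]\big|+2a^2\Gamma_{jj}.
$$

By the Cauchy–Schwarz inequality, the vector $\mathbb E[Ue^{iaU\cdot x}\mid\mathcal F_b]$ has squared norm at most $\|\Gamma\|$. Also $\sum_j\Gamma_{jj}^2\le\|\Gamma\|$. Hence Eq. (B1) applies to the real and imaginary parts of $\Phi$, with $\ell^2=8(a^2+a^4)\|\Gamma\|$.

The average of $I(X^\mu;\mathcal F_b)$ is at most the average of $I_b/\#B_b$. This is $O(N^{5\beta})=O(N^{1/5})$ by Lemma 1, even when $r=N^\beta$. Let $\bar\Phi$ be the uniform average of $\Phi$. The Cauchy–Schwarz inequality now gives

$$
\langle|\Phi(X^\mu)-\bar\Phi|\rangle=O\big((N^{-1/4}N^{1/5})^{1/2}\big)\to0 .
$$

It remains to identify $\bar\Phi$. We have

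$$
\bar\Phi=\mathbb E\Big[\prod_j\cos(aU_j)\,\Big|\,\mathcal F_b\Big]=\mathbb E\big[e^{-a^2|U|^2/2}\mid\mathcal F_b\big]+O(a^4\zeta^2).
$$

Moreover $|U|^2=\omega_b^2-2m_0\bar w_b\cdot U$, and $\bar w_b\cdot U$ has conditional variance at most $\|\Gamma\|$. Finally, $\langle|\omega_b^2-\omega^2|\rangle\le2Q^{-1/2}$ by Eq. (A4). Therefore

$$
\langle|\Phi(X^\mu)-e^{-a^2\omega^2/2}|\rangle\to0\qquad\text{for every }a.
$$

Integrate this over $a$ with a Gaussian weight. The resulting distance between characteristic functions metrizes weak convergence. Since the laws $N(0,\omega^2)$ with $0\le\omega\le1$ form a compact family, the lemma follows. ∎

## APPENDIX C: THE COST OF THE SHIFTS

**Lemma 4.** *Fix $K\ge1$ and $0<\varepsilon<1$. For $\mu\in B_b$, let $\theta_\mu\in[-K,K]$ be any function of $(\mathcal F_b,X^{B_b})$, and let $u_\mu=\Delta_b\cdot X^\mu$. Then*

$$
\sum_b\sum_{\mu\in B_b}\mathbb E\Big[\theta_\mu u_\mu-\frac12\theta_\mu^2\sigma_{b-1}^2\Big]\le k\big[\log(1+r_*)+C(\varepsilon,D)\big]+CK^2\varepsilon^2p+o(N). \tag{C1}
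$$

The entropy of the final wiring would give $\log(1/c)$ here. To obtain $\log r_*$, we hide the true synapses among random decoys. The decoys lower the information per synapse, and the memory bound shows that they add little noise.

### 1. Decoys

Put

$$
\delta=\varepsilon/\sqrt k,\qquad \rho=\frac1{2+r_*\log D}.
$$

Let $q$ be the symmetric law on the integers $|l|\le\lceil\zeta/\delta\rceil$ with $q(0)=1-\rho$ and $q(l)\propto2^{-|l|}$ for $l\neq0$. On its support $q(l)\ge\rho2^{-|l|-1}$, and its variance is at most $12\rho$.

Using fresh randomness, define $\tilde w_j$ as follows.

- If $w_j\neq0$, round $w_j$ without bias to one of the two neighboring multiples of $\delta$.
- If $w_j=0$, let $\tilde w_j/\delta$ have law $q$.

Then $\mathbb E[\tilde w_j\mid w_j]=w_j$, and $|\tilde w_j|\le2\zeta$ for large $N$.

The information $I(\tilde w_j;w_j)$ is at most the mean KL divergence from $q$ of the law of $\tilde w_j/\delta$ given $w_j$. This divergence is zero if $w_j=0$. Otherwise it is at most $\log(1/\rho)+2+|w_j|/\delta$. Since $\mathbb E\sum_j|w_j|\le\sqrt k$,

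$$
\sum_jI(\tilde w_j;w_j)\le k\big[\log(1/\rho)+2+1/\varepsilon\big].
$$

Let $\nu_{bj}$ be the law of $\tilde w_j$ given $\mathcal F_b$. The chain rule and data processing give

$$
\sum_{b,j}\mathbb E\,\mathrm{KL}(\nu_{bj}\|\nu_{b-1,j})\le k\big[\log(1+r_*)+C(\varepsilon,D)\big]. \tag{C2}
$$

### 2. Truncation

Fix $b$, and write $X=X^{B_b}$ and $y=X^{\mathsf T}\theta$. Then $\sum_{\mu\in B_b}\theta_\mu u_\mu=\Delta_b\cdot y$ and $|\theta|\le K\sqrt n$.

With probability at least $1-e^{-n}$, every submatrix of $X$ with $\lfloor n/\log N\rfloor$ columns has norm at most $C\sqrt n$. This follows from Hoeffding's inequality, a $1/4$-net on each side, and a union bound over at most $e^n$ sets of columns.

Put $\tau=C_1K\sqrt{n\log N}$, with $C_1$ a large absolute constant. Let $y^>$ be the part of $y$ on the coordinates where $|y_j|>\tau$. On the event above there are fewer than $\lfloor n/\log N\rfloor$ such coordinates, and so $|y^>|\le CKn$. Off the event, $|y|\le Kn\sqrt N$. Thus

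$$
\mathbb E|y^>|^2\le CK^2n^2. \tag{C3}
$$

By Eq. (A4), the sum over $b$ of $\mathbb E[\Delta_b\cdot y^>]$ is at most $CKn\sqrt Q=o(N)$.

### 3. One coordinate at a time

Put $\hat y=\mathbb E[y-y^>\mid\mathcal F_b]$, so that $\mathbb E[\Delta_b\cdot(y-y^>)]=\mathbb E[\Delta_b\cdot\hat y]$. The variance of $\nu_{b-1,j}$ is at most $v_j+12\rho\delta^2$, where

$$
v_j=(\Gamma_{b-1})_{jj}+\delta^2\,\mathbb P(w_j\neq0\mid\mathcal F_{b-1}).
$$

For each realization of $\mathcal F_b$, apply Eq. (A1) to $\nu_{bj}$ and $\nu_{b-1,j}$, with the linear function $F=\hat y_j(\tilde w_j-\bar w_{b-1,j})$. We have $|F|\le4\tau\zeta\to0$, because $n\le N^{1-3\beta}$. Hence

$$
\Delta_{bj}\hat y_j\le\mathrm{KL}(\nu_{bj}\|\nu_{b-1,j})+\frac{1+o(1)}2\,(v_j+12\rho\delta^2)\,\hat y_j^2. \tag{C4}
$$

We bound the two quadratic terms separately.

### 4. The term containing $v$

Put

$$
\mathcal E=\Big\|X\,\mathrm{diag}(v)X^{\mathsf T}-\Big(\sum_jv_j\Big)\mathbb 1\Big\|.
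$$

Since $v$ is $\mathcal F_{b-1}$-measurable, Jensen's inequality gives

$$
\mathbb E\sum_jv_j\hat y_j^2\le\mathbb E\sum_jv_jy_j^2\le\mathbb E\big[|\theta|^2\sigma_{b-1}^2\big]+K^2n\,(\varepsilon^2+\mathbb E\mathcal E). \tag{C5}
$$

We always have $\max_jv_j\le2\zeta^2$ and $\sum_jv_j\le2/c$. Suppose first that $X$ is uniform and independent of $v$. For a unit vector $e$ and a column $X_j$, the variable $(e\cdot X_j)^2-1$ is centered and subexponential. Its log moment generating function at $\lambda$ is at most $C\lambda^2$ for small $|\lambda|$.

Apply this at $\lambda=\pm v_j\sqrt n/\zeta=o(1)$, and use a $1/4$-net of at most $9^n$ unit vectors. The result is

$$
\log\mathbb E\exp\Big(\frac{\sqrt n}{2\zeta}\mathcal E\Big)\le Cn/c .
$$

For the true joint law, Eq. (A1) therefore gives $\mathbb E\mathcal E\le(2\zeta/\sqrt n)(I_b'+Cn/c)$. By Lemma 2(ii), the average of this bound over $b$ is $O(\zeta\sqrt n)=o(1)$.

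### 5. The decoy term

Let $e$ be the unit vector along $\mathbb E[y\mid\mathcal F_b]$, chosen arbitrarily if that vector vanishes. Then

$$
|\mathbb E[y\mid\mathcal F_b]|^2=\mathbb E[\theta\cdot Xe\mid\mathcal F_b]^2\le K^2n\,\mathbb E[|Xe|^2\mid\mathcal F_b].
$$

For a fixed unit vector and uniform $X$, we have $\mathbb E\exp(|Xe|^2/4)\le2^{n/2}$. Equation (A1) and Lemma 2(i) give $\mathbb E|Xe|^2\le4I_b+2n$. Also $\mathbb E|Xe|^2\le\mathbb E\|X\|^2\le CN$. Together with Eq. (C3), these bounds give

$$
\mathbb E|\hat y|^2\le CK^2n\,\big(n+\min(I_b,N)\big).
$$

By Eq. (A2), the average of $\min(I_b,N)$ over $b$ is at most $75\,kr_*\log D\le75k/\rho$. Since $n=o(k)$,

$$
\sum_b\rho\delta^2\,\mathbb E|\hat y|^2\le CK^2\varepsilon^2p. \tag{C6}
$$

Now sum Eq. (C4) over $j$ and $b$, and insert Eqs. (C2), (C5) and (C6). The quadratic terms total $O(N)$, so the factor $1+o(1)$ costs only $o(N)$. This proves Eq. (C1). ∎

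## APPENDIX D: PROOF OF THEOREM 1

Write $\phi(y)=\mathrm{erf}(y/\sqrt2)$. The function $v\mapsto\phi(m_0\sqrt v)$ is increasing and concave. Let $\lambda/2>0$ be its slope at $v=s^2$, and define

$$
g(y)=\max_{x\in\mathbb R}\Big[\phi(y+m_0x)-\frac\lambda2x^2\Big].
$$

Then $|g|\le1$ and $g(0)=m_1-\lambda s^2/2\ge0$.

We claim that

$$
g(y)+g(-y)\le2g(0). \tag{D1}
$$

Let $x_\pm\ge0$ be maximizers at $\pm y$, and let $\bar x$ be their mean. The sum $\phi(y+m_0x_+)+\phi(-y+m_0x_-)$ is twice the Gaussian measure of an interval of length $2m_0\bar x$. A centered interval has the largest measure, so the sum is at most $2\phi(m_0\bar x)$. Also $x_+^2+x_-^2\ge2\bar x^2$. This proves Eq. (D1).

Fix $0<\kappa<1/2$ with $4\kappa^2\le\lambda$. Put $K=\kappa^{-3}$ and

$$
\psi=\max_{|\theta|\le K}\Big(\theta u-\frac12\theta^2\omega^2\Big)\ge0 .
$$

We bound the average of Eq. (A5) on three $\mathcal F_{b-1}$-measurable events. The notation $\langle F;\Omega\rangle$ means $\langle F\mathbf 1_\Omega\rangle$.

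**Case 1: $\omega\ge\kappa^2$.** By Lemma 3, we may replace $\mathrm{sgn}(z+m_0u+V)$ by $\phi((z+m_0u)/\omega)$ at a cost $o(1)$. Furthermore,

$$
\phi\Big(\frac{z+m_0u}\omega\Big)\le g\Big(\frac z\omega\Big)+\lambda\psi .
$$

Indeed, if $|u|\le K\omega^2$, then $\psi=u^2/(2\omega^2)$ and the inequality follows from the definition of $g$. Otherwise $\lambda\psi\ge\lambda K^2\omega^2/2\ge2$, and the inequality is trivial.

Replacement and Eq. (D1) give $\langle g(z/\omega);\,\omega\ge\kappa^2\rangle\le g(0)+o(1)$.

**Case 2: $\omega<\kappa^2$ and $\gamma>0$.** We use

$$
\mathrm{sgn}(z+m_0u+V)\le\mathrm{sgn}\,z+2\cdot\mathbf 1_{|z|\le2\kappa}+2\cdot\mathbf 1_{|V|>\kappa}+2\cdot\mathbf 1_{|u|>\kappa},
$$

and estimate the four terms on this event.

- The first contributes $o(1)$, by replacement.
- After replacement, $m_0\bar w_{b-1}\cdot X^\mu$ is independent of $h^{\rm head}$ given $\mathcal F_{b-1}$. It has variance $1-\omega^2\ge1/2$ and coefficients at most $\zeta$. By the Berry–Esseen theorem, the second term contributes at most $C\kappa+o(1)$.
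- The third contributes at most $C\kappa^2+o(1)$, by Lemma 3.
- If $|u|>\kappa$, the choice $\theta=K\,\mathrm{sgn}\,u$ gives $\psi\ge1/(2\kappa^2)\ge2/\lambda$. So the fourth is at most $\lambda\psi$.

**Case 3: $\gamma=0$.** Here $\mathrm{sgn}\,h^\mu=\mathrm{sgn}\,z$, which contributes $o(1)$ by replacement.

Adding the three cases, we obtain

$$
\langle\mathrm{sgn}\,h^\mu\rangle\le g(0)+\lambda\langle\psi\rangle+C\kappa+o(1).
$$

Since $\omega^2\ge\sigma_{b-1}^2$, Lemma 4 applied to the maximizing $\theta$ bounds the sum of $\mathbb E\psi$ over the cores. The patterns outside the cores form a fraction $1/D+o(1)$ of the total, and each contributes at most one. If $\liminf m\ge m_1$, it follows that

$$
m_1\le g(0)+\lambda\frac c\alpha\big[\log(1+r_*)+C(\varepsilon,D)\big]+C\lambda\kappa^{-6}\varepsilon^2+C\kappa+\frac1D .
$$

Substituting the value of $g(0)$ gives

$$
\frac\alpha c\Big[\frac{s^2}2-C\kappa^{-6}\varepsilon^2-\frac{C\kappa+1/D}\lambda\Big]\le\log(1+r_*)+C(\varepsilon,D).
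$$

Choose $\kappa$ and $1/D$ small, and then $\varepsilon$ small, so that the bracket is at least $1/(A+\epsilon)$. These choices depend only on $\epsilon$, $m_0$ and $m_1$. This proves Eq. (4). ∎

## APPENDIX E: PROOF OF THEOREM 3

### 1. Lower bound

Use systematic deletion with $r'=r_R/4$, and split the candidate inputs into $R$ batches. In each pass, test one batch and retain its inputs with $|T_{ij}|>t$.

The counters need entropy at most $(r/4+o(1))k\log N$. The retained addresses and weights need at most $(2+o(1))k\log N$. So the memory constraint holds for $r\ge4$. By the law of large numbers, $\liminf\bar s$ is at least the quantity $s'$ of Eq. (6). This gives the lower bound.

### 2. Information in a core

Reduce to one neuron as in Appendix A, and now let $w=W/|W|$, with $w=0$ if $W=0$. Include in the $\mu$th input the random bits used at position $\mu$ in all passes. The inputs remain independent, and the rule becomes deterministic.

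Following Ref. [15], let $\mathbf M^0$ list the initial state and the $R$ end-of-pass states. Let $\mathbf M^t$ consist of $\mathbf M^0$ and the $R$ states held after position $t$. Prescribing $\mathbf M^t$ imposes separate conditions on the inputs up to $t$ and on the inputs after $t$. These two groups are therefore independent given $\mathbf M^t$.

It follows that $H(\mathbf M^t\mid\mathbf M^u)$ equals the entropy of $\mathbf M^t$ given $\mathbf M^0$ and all inputs up to $u$. Thus Eq. (A3) holds for $\mathbf M$. Also $H(\mathbf M^t\mid\mathbf M^0)\le Rrk\log N$.

Choose the scale $n$ as in Lemma 1, but choose the residue class uniformly at random. Everything below is conditioned on this class and then averaged over it. Put $\Pi=(\mathbf M^{t_0},\dots,\mathbf M^{t_Q})$, which determines $w$. Given $\Pi$, the blocks are independent, and the law of each depends only on the states at its two ends. Hence

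$$
I(X^{B_b};\Pi)=I(X^{B_b};\mathbf M^{t_{b-1}})+I(X^{B_b};\mathbf M^{t_b}\mid\mathbf M^{t_{b-1}}).
$$

The first term is at most the information between $X^{B_b}$ and $\mathbf M^0$, given the initial state and all earlier inputs. By the chain rule, these terms sum to at most $Rrk\log N=o(Qk)$. The second term is bounded as in Lemma 1. So the average of $I(X^{B_b};\Pi)$ is at most $75Rrk\log D$.

### 3. Tails of the column sums

Let $y_{bj}=\sum_{\mu\in B_b}X_j^\mu$, replaced by zero if its modulus exceeds $\sqrt n\log N$. A replacement occurs with superpolynomially small probability. Define

$$
a_{bj}=\mathbb E[y_{bj}\mid\Pi],\qquad G_j=\sum_ba_{bj},\qquad V_j=\sum_ba_{bj}^2 .
$$

The $y_{bj}$ are independent, symmetric, and subgaussian with variance proxy $n$. Equation (A1) gives $\sum_j\mathbb Ea_{bj}^2\le2nI(X^{B_b};\Pi)$. Since also $\mathbb EV_j\le p$, we obtain

$$
\sum_j\mathbb EV_j\le Cpk\,r_R\log D. \tag{E1}
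$$

Moreover, $V_j\le\mathbb E[\sum_by_{bj}^2\mid\Pi]$, and $\mathbb E(\sum_by_{bj}^2-p)_+=O(n\sqrt Q)=o(p)$. Thus $V_j\le(1+o(1))p$ with probability $1-o(1)$, uniformly in $j$.

Fix $x\ge1$ and put $\theta=x/\sqrt p$. Conditional independence of the blocks gives

$$
\mathbb E\prod_b(1\pm\theta a_{bj})=\mathbb E\prod_b(1\pm\theta y_{bj})=1 .
$$

Since $\max_b|\theta a_{bj}|\to0$, expanding the logarithms yields $\mathbb E[\cosh(\theta G_j)e^{-(1+o(1))\theta^2V_j/2}]\le1$. Using $1-e^{-v}\le v$, we get

$$
\mathbb E\big[(\cosh\theta G_j-1)\,e^{-(1+o(1))\theta^2V_j/2}\big]\le\theta^2\,\mathbb EV_j .
$$

Markov's inequality, on the event $V_j\le(1+o(1))p$, now gives

$$
\mathbb P(|G_j|\ge x\sqrt p)\le Cx^2e^{-x^2/2}\,\mathbb EV_j/p+o(1). \tag{E2}
$$

By Jensen's inequality, the left side is also at most $2e^{-x^2/2}$. Dominated convergence therefore allows us to integrate Eq. (E2) over $x$.

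For $x_0\ge1$, Eqs. (E1) and (E2) give

$$
\frac1p\,\mathbb E\sum_{j\in\mathrm{supp}\,W}G_j^2\le kx_0^2+Ck\,r_R\,x_0^2e^{-x_0^2/2}\log D+o(N).
$$

Take $x_0^2=(2+\epsilon)\log r_R$. For $r_R$ sufficiently large in terms of $\epsilon$ and $D$, the right side is at most $(2+2\epsilon)k\log r_R+o(N)$.

### 4. Upper bound

The sum of $\mathbb E[w\cdot X^\mu]$ over the cores is $\mathbb E[w\cdot G]+o(1)$. By the Cauchy–Schwarz inequality, it is at most

$$
\sqrt{(2+2\epsilon)\,pk\log r_R}+o(p).
$$

Apart from $O(n_\Lambda)$ patterns at the two ends of the list, each pattern lies in a core with probability exactly $1-1/D$. Any fixed set of $O(n_\Lambda)$ patterns contributes only $O(\sqrt{n_\Lambda N})=o(p)$. Therefore

$$
\Big(1-\frac1D\Big)^2s^2\le(2+2\epsilon)\,\frac c\alpha\log r_R .
$$

Since $\epsilon$ and $D$ are arbitrary, the theorem follows. ∎

## References

[1] P. R. Huttenlocher, Brain Res. **163**, 195 (1979).

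[2] H. Sompolinsky, Phys. Rev. A **34**, 2571 (1986).

[3] G. Chechik, I. Meilijson and E. Ruppin, Neural Comput. **10**, 1759 (1998).

[4] K. Mimura, T. Kimoto and M. Okada, *Synapse efficiency diverges due to synaptic pruning following over-growth*, arXiv:cond-mat/0207545.

[5] Y. Feng and N. Brunel, arXiv:2112.06711.

[6] A. Knoblauch, G. Palm and F. T. Sommer, Neural Comput. **22**, 289 (2010).

[7] G. Bellec, D. Kappel, W. Maass and R. Legenstein, *Deep rewiring: Training very sparse deep networks*, ICLR (2018).

[8] S. Liu, L. Yin, D. C. Mocanu and M. Pechenizkiy, arXiv:2102.02887.

[9] M. Bouten, A. Engel, A. Komoda and R. Serneels, J. Phys. A **23**, 4643 (1990).

[10] Y. Xu, M. Ohzeki and Y. Kabashima, arXiv:2512.01861.

[11] T. Kumar, K. Luo and M. Sellke, arXiv:2402.01089.

[12] G. Brown, M. Bun and A. Smith, arXiv:2206.04743.

[13] Y. Dagan, G. Kur and O. Shamir, arXiv:1902.03498.

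[14] M. Braverman, S. Garg and D. P. Woodruff, *The coin problem with applications to data streams*, FOCS (2020).

[15] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang, arXiv:2403.20283.

[16] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).

[17] P. Diaconis and D. Freedman, Ann. Statist. **12**, 793 (1984).

[18] R. A. Servedio, Comput. Complexity **16**, 180 (2007).

[19] D. Russo and J. Zou, IEEE Trans. Inf. Theory **66**, 302 (2020).

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Sec. 5.2.
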